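# Adaptive Rao-Blackwellised parallel MCMC competes with the best Gaussian proposal

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Rao-Blackwellised multiple proposal MCMC algorithm of Schwedes and Calderhead (2021) fits a Gaussian independence proposal to its own weighted samples. In high dimension these weights degenerate, and it is unclear whether anything is learned in polynomial time. We study smooth, strongly log-concave targets in large dimension $d$ with a fixed condition number. The algorithm starts at Kullback-Leibler divergence $O(d)$ from the target, clips the eigenvalues of its covariance, and periodically halves its step size down to a floor. We prove that after $d^2\operatorname{polylog}d$ iterations with $N\le\operatorname{poly}(d)$ proposals each, with high probability, the divergence of the proposal from the target is at most $1+\varepsilon$ times its minimum over all Gaussians, plus $O(\log(N\log d))$. The target need not be close to a Gaussian. For $N=1$ the number of density evaluations is optimal among derivative-free methods, up to logarithmic factors. If adaptation is then stopped, bounded integrands are estimated at a further cost that is polynomial in $N\log d$ and in the cost of the best fixed Gaussian proposal.

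## 1 Introduction

Multiple proposal MCMC evaluates the target at many points in parallel and then chooses its next state among them (Calderhead, 2014). Schwedes and Calderhead (2021) use the weighted points twice, once to estimate integrals and once to update the mean and covariance of the proposal. They prove asymptotic unbiasedness for bounded parameters. In their experiments, adaptation improves on a proposal fitted at the mode in the two largest problems. This raises the question of whether the algorithm finds a good proposal, whenever there is one, in a time that is polynomial in the dimension.

The usual reasoning suggests that it does not. A mis-scaled Gaussian is at divergence of order $d$ from the target. Importance sampling then needs exponentially many points (Chatterjee and Diaconis, 2018), and the chain does not mix, so the moment estimates that drive the adaptation cannot be trusted. Existing analyses avoid this regime. They are asymptotic, or they assume bounded importance weights and pay for the bound.

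In this paper we answer the question positively for smooth, strongly log-concave targets with a fixed condition number, using a suitable step size schedule and a clipped covariance. The algorithm makes progress without mixing, because degenerate weights make it descend the *exclusive* divergence $\mathrm{KL}(q\|\pi)$, although moment matching is designed to minimise $\mathrm{KL}(\pi\|q)$.

Section 2 specifies the algorithm. Section 3 shows that it nearly minimises the exclusive divergence in $d^2\operatorname{polylog}d$ iterations, and that order $d^2$ evaluations are necessary. In Section 4 we compare the cost of the resulting estimator with that of the best fixed Gaussian proposal, and show that the adapted covariance can remain far from the posterior covariance over any polynomial horizon.

## 2 Adaptive RB-MP-MCMC

### 2.1 Targets and proposals

**Assumption 1 (Target).** *The target is $\pi\propto e^{-U}$ on $\mathbb R^d$, where $U\in C^2$ and $I\preceq\nabla^2U\preceq\kappa I$.*

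Let $x^*$ be the mode. For $\theta=(m,\Sigma)$ write $q_\theta=\mathcal N(m,\Sigma)$ and
$$F(\theta)=\mathrm{KL}(q_\theta\|\pi),\qquad F_*=\min_\theta F(\theta).$$
The minimum is over all non-degenerate Gaussians. It is attained at the Gaussian variational approximation $(m_\circ,\Sigma_\circ)$. The adaptation space is
$$\mathcal Y=\{(m,\Sigma):\kappa^{-1}I\preceq\Sigma\preceq256\kappa I\}.$$

**Assumption 2 (Cold start).** *$\theta_1\in\mathcal Y$ and $F(\theta_1)\le\kappa d$.*

The quadratic bounds on $U$ give $F(m,I)\le\frac12(\kappa-1)d+\frac\kappa2|m-x^*|^2$. Hence $\mathcal N(m,I)$ is admissible whenever $|m-x^*|\le\sqrt d$, and $F_*\le\frac12(\kappa-1)d$.

### 2.2 The algorithm

We abbreviate $q_\ell=q_{\theta_\ell}$ and $F_\ell=F(\theta_\ell)$, and write $\nu(f)$ for $\int f\,d\nu$.

**Algorithm 1: Adaptive RB-MP-MCMC with Gaussian independence proposals**

Draw $x_1\sim q_1$. For $\ell=1,2,\dots$:

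1. Set $y_0=x_\ell$ and draw $y_1,\dots,y_N$ independently from $q_\ell$.
2. Form $\nu_\ell=\sum_{i=0}^Nw_i\delta_{y_i}$, with normalised weights $w_i\propto\pi(y_i)/q_\ell(y_i)$.
3. Set
$$m_{\ell+1}=(1-\gamma_\ell)m_\ell+\gamma_\ell\nu_\ell(y),\qquad
\tilde\Sigma=(1-\gamma_\ell)\Sigma_\ell+\gamma_\ell\,\nu_\ell\big[(y-m_{\ell+1})(y-m_{\ell+1})^T\big].$$
4. Obtain $\Sigma_{\ell+1}$ by clipping the eigenvalues of $\tilde\Sigma$ to $[\kappa^{-1},256\kappa]$.
5. Draw $x_{\ell+1}\sim\nu_\ell$.

This is Algorithm 3 of Schwedes and Calderhead (2021) with their updates (13) and (14), and two changes. Step 4 enforces the covariance bounds that they assume. Their step size $1/(\ell+1)$ is replaced as follows. Put $\lambda=(\log d)^2$ and fix an exponent $B$. Divide the iterations into stages $k=0,1,\dots$ of length $\lceil\lambda^{B+1}d^2\rceil$, and in stage $k$ use
$$\gamma_\ell=\frac{g_k}{\lambda^Bd^2},\qquad g_k=\max\{2^{-k}\sqrt d,\,1\}.\tag{1}$$

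## 3 Learning the proposal from a cold start

### 3.1 Intuition

Let $W$ be the centred log-weight under the current proposal, $s$ its standard deviation, and $P$ its projection on quadratic polynomials. To first order, moving the proposal towards a point $x$ changes $F$ by $-\gamma P(x)$. We therefore need $P$ to be positive, on average, at the states that the chain holds.

A held state attracts the proposal, which lowers its log-weight by about $\gamma d^2$ per iteration. It is released after roughly $s/(\gamma d^2)$ iterations. The held state is thus about the best of $T\approx Ns/(\gamma d^2)$ proposals, and has $W\approx s\sqrt{2\log T}$.

For $K\ge1$ the function $W-P/K$ has smaller variance than $W$, so it rarely reaches this level among a comparable number of proposals. This forces $P$ to be positive. The argument stops only when $P$ explains little of the variance of $W$, or when $s^2$ is comparable to $\log T$. Convexity shows that $F$ is then close to $F_*$.

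### 3.2 Relation to earlier work

With a fixed proposal, the chain is iterated sampling importance resampling (Andrieu et al., 2018). Convergence results for adaptive independence samplers usually rest on a Doeblin condition (Holden et al., 2009). Algorithm 1 is also a natural gradient form of Markovian score climbing (Naesseth et al., 2020). The non-asymptotic analysis of score climbing by Kim et al. (2022) assumes a bound on $\pi/q_\theta$ over the whole parameter set. As they note, this bound is at least $e^{\mathrm{KL}(\pi\|q_\theta)}$, so it can be exponential in $d$ at a cold start.

Geffner and Domke (2021) observed that self-normalised methods, which retain no state, are biased towards the minimiser of $\mathrm{KL}(q\|\pi)$ in high dimension. They left the explanation open. Our theorem proves such an effect for the Markov chain algorithm, where the retained state and the proposal feed back on each other.

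Algorithms that minimise $F$ directly, using derivatives of $U$, are well understood (Domke, 2020; Diao et al., 2023), and we use the strong convexity found there. We also borrow the mirror descent view of moment updates (Raskutti and Mukherjee, 2015) and the idea of relative smoothness (Lu et al., 2018). Recent work on the limits of multiple proposals concerns fixed kernels (Pozza and Zanella, 2024; Glatt-Holtz et al., 2026).

### 3.3 Formal results

**Theorem 3.1.** *Fix $\kappa\ge1$ and $\varepsilon\in(0,1)$. There are $B$ and $C$, depending only on $\kappa$ and $\varepsilon$, with the following property. Let $A\ge3$, $d\ge d_0(\kappa,\varepsilon,A)$ and $1\le N\le d^A$. Run Algorithm 1 with the step sizes (1), under Assumptions 1 and 2. Then with probability at least $1-d^{-A}$,*
$$F_\ell\le(1+\varepsilon)F_*+C\log(N\log d)\qquad\text{for all }\ \lambda^{B+2}d^2\le\ell\le d^A .$$

*Proof.* See Appendices A.1 to A.5. □

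The exponent $B$ is a large polynomial in $\kappa/\varepsilon$. The theorem therefore describes the scaling in $d$, and is not a tuning rule. That scaling cannot be improved beyond logarithmic factors.

**Proposition 3.2.** *There is an absolute $c>0$ such that the following holds for large $d$. Take any randomised algorithm that evaluates $U$ at no more than $d^2/4$ points and outputs a Gaussian $q$. For some centred Gaussian target satisfying Assumption 1 with $\kappa=2$, it has $\mathrm{KL}(q\|\pi)\ge cd$ with probability at least $1/2$.*

The choice of step sizes also matters. Harmonic step sizes with a large offset achieve almost nothing in polynomial time.

**Proposition 3.3.** *Let $\gamma_\ell=1/(\ell+\ell_0)$ with $\ell_0\ge d^{3/2}$. Under Assumptions 1 and 2, for $N\le d^A$ and $d\ge d_0(\kappa,A)$, with probability at least $1-d^{-A}$ we have $|F_\ell-F_1|\le d^{4/5}$ for all $\ell\le d^A$.*

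*Proofs.* See Appendix A.6. □

## 4 Consequences for estimation

### 4.1 Comparison with the best fixed proposal

Given a fixed Gaussian $q$, start the chain from a draw from $q$ and run $L'$ iterations with $N'$ proposals each, without adaptation. The Rao-Blackwellised estimator is $\hat\mu(f)=\frac1{L'}\sum_{\ell\le L'}\nu_\ell(f)$.

Let $n_*$ be the smallest number $1+N'L'$ of evaluations with which *some* Gaussian $q$ achieves mean squared error at most $1/4$ for every measurable $f$ with $|f|\le1$. This is the cost for an oracle that knows the target and tunes the proposal for free.

**Theorem 4.1.** *Under Assumption 1 there are $c,C>0$, depending only on $\kappa$, such that:*

*(a) $n_*\ge\frac12e^{F_*/(6\kappa)}$.*

*(b) If $q=q_\theta$ with $\theta\in\mathcal Y$, and $|f|\le1$, then $\mathbb E(\hat\mu(f)-\pi(f))^2\le Ce^{CF(\theta)}(N'L')^{-c}$.*

*(c) In the setting of Theorem 3.1 with $\varepsilon=1/2$, stop adapting at $\ell=\lceil\lambda^{B+2}d^2\rceil$ and restart the chain from $q_\ell$. On the event of that theorem, the conditional mean squared error is at most $\delta\in(0,1)$ for every $|f|\le1$, provided that*
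$$N'L'\ge(n_*N\log d/\delta)^C .$$

*Proof.* See Appendix A.7. □

With $N=1$ during adaptation, the total cost is $d^2\operatorname{polylog}d+(n_*\log d/\delta)^C$ evaluations. The second term can be divided between processors and iterations in any way.

The gain over a proposal fitted at the mode can be exponential. Take
$$U(x)=\sum_j\big(x_j^2-d^{-1}\cos(\sqrt d\,x_j)\big).$$
Here $\kappa=3$, and $\pi$ is within a factor $e^2$ of $\mathcal N(0,I/2)$, so $F_*\le2$. The adaptive method reaches any fixed accuracy with $d^2\operatorname{polylog}d$ evaluations. The Laplace approximation is $q=\mathcal N(0,I/3)$, for which $\int\min(\pi,q)\le e^{2-cd}$. By the argument for part (a), it needs exponentially many.

### 4.2 The adapted covariance

The recursion for $\Sigma_\ell$ is meant to estimate the posterior covariance. Over polynomial horizons it is governed by the variational approximation.

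**Corollary 4.2.** *On the event of Theorem 3.1, and for the same range of $\ell$,*
$$|m_\ell-m_\circ|^2+\|\Sigma_\ell^{1/2}-\Sigma_\circ^{1/2}\|_F^2\le2\varepsilon F_*+C\log(N\log d).$$
*There are product targets $\pi=\pi_1^{\otimes d}$ with $\kappa=3$ for which, if $\varepsilon$ is small and $d$ is large, $\|\Sigma_\ell^{1/2}-\operatorname{Cov}(\pi)^{1/2}\|_F^2\ge cd$ throughout this range.*

*Proof.* See Appendix A.8. □

## 5 Conclusions

For smooth, strongly log-concave targets with a fixed condition number, weight degeneracy does not prevent adaptive RB-MP-MCMC from learning. With clipping and the step sizes (1), it approximately solves the Gaussian variational problem, using a nearly optimal number of evaluations when $N=1$. The learned proposal then has a cost polynomially related to that of the best fixed Gaussian, up to powers of $N\log d$.

Several points remain open. Our bounds do not cover the original step size $1/(\ell+1)$, and they give no reduction in the number of adaptive iterations as $N$ grows. The estimation bound requires adaptation to stop. We have not optimised the dependence on $\kappa$.

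## A Proofs

Constants $c,C>0$ depend only on $\kappa$ and $\varepsilon$, and $d$ is large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\lambda}$. We consider $\ell\le d^A$, and intersect only polynomially many such events. Conditional estimates are used up to the first failure of a previously established property, and non-negative supermartingales are set to zero at that time.

### A.1 Gaussian estimates

For convex or concave functions, bounds of the following kind are due to Paouris and Valettas (2018) and Chen (2023).

**Lemma A.1.** *Let $z\sim\mathcal N(0,I)$ and $G\in C^2$, with $\mathbb EG(z)=0$ and $\mathbb EG(z)^2=v$. Suppose that $-H_-I\preceq\nabla^2G\preceq H_+I$, where $H_\pm\ge0$. If $\beta>0$ and $\beta H_+<1$, then*
$$\frac{\beta^2v}{2(1+\beta H_-)}\le\log\mathbb Ee^{\beta G(z)}\le\frac{\beta^2v}{2(1-\beta H_+)}.$$

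*Proof.* Let $\xi$ be a Brownian motion. Since $G$ and $e^{\beta G}$ are integrable, the formula of Boué and Dupuis (1998), in the form of Hariya and Watanabe (2021), gives
$$\log\mathbb Ee^{\beta G(\xi_1)}=\sup_u\mathbb E\Big[\beta G\Big(\xi_1+\int_0^1u_t\,dt\Big)-\frac12\int_0^1|u_t|^2dt\Big].$$
The supremum is over square integrable adapted drifts. Put $p_t=\mathbb E[\nabla G(\xi_1)\mid\xi_t]$. By the Clark-Ocone formula, $\mathbb E\int|p_t|^2dt=v$.

Expand $G$ around $\xi_1$, and use adaptedness and $|\int u|^2\le\int|u|^2$. The expectation on the right then lies between
$$\mathbb E\int\big(\beta p_t\cdot u_t-\tfrac12(1+\beta H_-)|u_t|^2\big)dt\quad\text{and}\quad\mathbb E\int\big(\beta p_t\cdot u_t-\tfrac12(1-\beta H_+)|u_t|^2\big)dt .$$
Maximise each expression over $u$. □

Taking $\beta=c/(1+\sqrt v)$ for $\pm G$ shows that, when $H_\pm\le C$,
$$\mathbb P\big(|G|>t(1+\sqrt v)\big)\le Ce^{-ct}.\tag{2}$$

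For $\theta\in\mathcal Y$ put $S=\Sigma^{1/2}$, $z=S^{-1}(y-m)$ and $r(y)=|z|^2$. The centred log-weight is
$$W=\log(\pi/q_\theta)+F(\theta)=q_\theta(U)-U+\tfrac12(r-d).\tag{3}$$
Let $s^2=q_\theta(W^2)$. Let $P$ be the projection of $W$ on polynomials of degree at most two in $L^2(q_\theta)$, and let $R=W-P$. Explicitly,
$$P=b\cdot z+\tfrac12\langle Q,zz^T-I\rangle,\qquad b=-S\,q_\theta(\nabla U),\qquad Q=I-S\,q_\theta(\nabla^2U)\,S,$$
and $\|P\|^2=|b|^2+\frac12\|Q\|_F^2$. Set $H=256\kappa^2$ and $K=1+H$. In the variable $z$,
$$-HI\preceq\nabla^2W\preceq(1-\kappa^{-1})I,\qquad\|\nabla^2R\|\le H .$$

**Lemma A.2.** *For $\theta\in\mathcal Y$ we have $s^2\le2KF$ and $F-F_*\le\kappa\|P\|^2$. For every Gaussian, $|m-m_\circ|^2+\|S-\Sigma_\circ^{1/2}\|_F^2\le2(F-F_*)$.*

*Proof.* Since $F=\log q_\theta(e^W)$, the first claim is Lemma A.1 with $\beta=1$.

Up to a constant, $F=\mathbb EU(m+Sz)-\log\det S$. This is $1$-strongly convex in $(m,S)$ over positive definite $S$, which gives the third claim. Its gradient consists of $-S^{-1}b$ and the symmetric part of $-S^{-1}Q$. Strong convexity therefore also gives $F-F_*\le\frac\kappa2(|b|^2+\|Q\|_F^2)\le\kappa\|P\|^2$. □

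**Lemma A.3.** *Fix $\bar\theta\in\mathcal Y$, and mark its associated objects with a bar. Let $D(\theta)=\mathrm{KL}(q_\theta\|\bar q)$.*

*(i) $F(\theta)-\bar F=D(\theta)-q_\theta(\bar W)\le M(\theta):=KD(\theta)-q_\theta(\bar P)$.*

*(ii) If $D(\theta)\le d^{-1/5}$, then $\int q_\theta^2/\bar q\le2$. Moreover, the set $\{|\log(q_\theta/\bar q)|>1\}$ has probability at most $e^{-d^{1/11}}$ under both $q_\theta$ and $\bar q$.*

*Proof.* In the standardised coordinates of $\bar q$, the measure $q_\theta$ is the law of $z+\Delta z+\delta$, with $\Delta$ symmetric and $I+\Delta\succ0$. The Gaussian formula for $D$ gives $|\delta|^2+\|\Delta\|_F^2\le2D$.

The identity in (i) follows from (3). Since $\bar R$ is orthogonal to quadratics, $\mathbb E\bar R$, $\mathbb E\nabla\bar R$ and $\mathbb E[\nabla\bar R\,z^T]$ all vanish. Taylor's formula yields $q_\theta(\bar R)\ge-\frac H2\mathbb E|\Delta z+\delta|^2\ge-HD$, which proves (i).

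For (ii), under either measure $\log(q_\theta/\bar q)$ is a quadratic with mean $O(D)$, variance $O(D)$ and Hessian $O(\sqrt D)$. Apply Lemma A.1 to it, and apply (2) after dividing it by $\sqrt D$. □

### A.2 One adaptation step

Let $\mathcal B=\{y:|y-x^*|\le4\sqrt{\kappa d}\}$. Primes denote quantities after one iteration.

**Lemma A.4.** *Suppose that $\theta\in\mathcal Y$, $\gamma\le d^{-3/2}$ and $m,y_0,\dots,y_N\in\mathcal B$.*

*(i) For every Gaussian $\phi$ with parameter in $\mathcal Y$,*
$$\mathrm{KL}(q'\|\phi)\le(1-\gamma)\mathrm{KL}(q\|\phi)+\gamma\,\nu\big(\log(q/\phi)\big)+C\gamma^2d^2 .$$

*(ii) $q(U)$ and $F$ change by at most $C\gamma d$. For $y\in\mathcal B$, each of $r(y)$, $\log q(y)$ and $W(y)$ changes by at most $C\gamma d^2$.*

*(iii) If $w_0\ge\frac12$ and $r(y_0)\ge0.9d$, then $W'(y_0)\le W(y_0)-\gamma d^2/7$.*

*Proof.* (i) The Gaussian $\tilde q=\mathcal N(m',\tilde\Sigma)$ has the same mean as $(1-\gamma)q+\gamma\nu$ and a smaller covariance. Hence
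$$\tilde q(-\log\phi)\le q(-\log\phi)+\gamma(\nu-q)(-\log\phi).$$
Next, $\tilde\Sigma=S(I+\gamma E)S$, where $E=\nu[(z-\gamma\nu(z))(z-\gamma\nu(z))^T]-I\succeq-I$ and $\|E\|_F\le Cd$. The inequality $-\log(1+t)\le-t+t^2$, valid for $t\ge-\frac12$, gives
$$\tilde q(\log\tilde q)-q(\log q)=-\tfrac12\log\det(I+\gamma E)\le\gamma(\nu-q)(\log q)+C\gamma^2d^2 .$$
Adding the two displays proves (i) for $\tilde q$.

As a function of the eigenvalues $t_j$ of $\tilde\Sigma$, the divergence is $\frac12\sum_j(\Phi_{jj}t_j-\log t_j)$ plus a constant. Here $\Phi$ is the precision of $\phi$ in the eigenbasis of $\tilde\Sigma$. Each $1/\Phi_{jj}$ lies in the clipping interval, so clipping does not increase the divergence.

(ii) We have $|m'-m|\le C\gamma\sqrt d$ and, in trace norm, $\|\tilde\Sigma-\Sigma\|_1\le C\gamma d$. Mirsky's eigenvalue inequality gives $\|\Sigma'-\tilde\Sigma\|_1\le\|\tilde\Sigma-\Sigma\|_1$. The claims follow by differentiating along the segment from $\theta$ to $\theta'$. On this segment $\partial_\Sigma q(U)=\frac12q(\nabla^2U)$ is bounded and $|q(\nabla U)|\le C\sqrt d$.

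(iii) Put $v=y_0-m'$ and $\tilde r=v^T\Sigma^{-1}v=r(y_0)+O(\gamma d)$. Since $\tilde\Sigma\succeq(1-\gamma)\Sigma+\frac\gamma2vv^T$,
$$v^T\tilde\Sigma^{-1}v\le\frac{\tilde r}{1-\gamma+\gamma\tilde r/2}\le r(y_0)-0.4\gamma d^2 .$$
Let $E_+=(\tilde\Sigma-256\kappa I)_+$. Then $\Sigma'^{-1}\preceq\tilde\Sigma^{-1}+E_+/(256\kappa)^2$. Also $\operatorname{tr}E_+\le\gamma\nu(|y-m'|^2)\le64\kappa\gamma d$ and $|v|^2\le64\kappa d$. Clipping thus adds at most $\gamma d^2/16$, and $r'(y_0)\le r(y_0)-\gamma d^2/3$. Now use (3) and (ii). □

### A.3 Holding times

Let $\zeta=\min\{\ell:F_\ell>2\kappa d\}$. In this subsection the step sizes are any sequence with $\gamma_\ell\le g(\ell)/d^2$, where $g(\ell)\in[1,\sqrt d]$ is non-increasing. Put $\sigma_\ell=\sqrt{F_\ell}+g(\ell)$. For $\ell<\zeta$ we have $1+s_\ell\le C\sigma_\ell\le C\sqrt d$. We regard $x_1$ as drawn at iteration $1$.

**Lemma A.5.** *W.o.p., the following hold before $\zeta$.*

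*(i) All means and all drawn points lie in $\mathcal B$.*

*(ii) For a point drawn at iteration $t$, the sum of $\gamma_\ell$ over the iterations in which it is one of $y_0,\dots,y_N$ is at most $C\lambda\sigma_t/d^2$.*

*Proof.* Talagrand's inequality bounds the squared Wasserstein distance between $q_\ell$ and $\pi$ by $2F_\ell$ (Otto and Villani, 2000). Integration by parts gives $\pi(|y-x^*|^2)\le d$. Hence $q_\ell(|y-x^*|^2)\le9\kappa d$, and Gaussian concentration proves (i). By (2) and chi-squared concentration, w.o.p. every point $x$ drawn at an iteration $t$ also has $W_t(x)\le\lambda\sigma_t$ and $r_t(x)\ge0.99d$.

Call an iteration *exceptional* for the current state $x$ if $w_0<\frac12$ or $W_\ell(x)<-2s_\ell$. In the first case, $x$ is replaced with conditional probability at least $\frac12$. In the second case, Chebyshev's inequality shows that $y_1$ outweighs $x$ with probability at least $\frac34$, so $x$ is replaced with probability at least $\frac38$. W.o.p., therefore, no point has more than $2\lambda$ exceptional iterations.

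Suppose that the sum in (ii) exceeds $C_0\lambda\sigma_t/d^2$, and stop when it first does so. Its value $\Gamma$ is then $O(C_0\lambda d^{-3/2})$. By Lemma A.4(ii), throughout this period $r_\ell(x)\ge0.9d$ and $F_\ell\le F_t+1$. In particular $s_\ell\le C\sigma_t$.

The iteration $t$ and the exceptional iterations contribute at most $(2\lambda+1)\sigma_t/d^2$ to $\Gamma$. Together they raise $W(x)$ by at most $C\lambda\sigma_t$. Every other iteration lowers it by at least $\gamma_\ell d^2/7$. At the last non-exceptional iteration $\ell$ we obtain
$$-C\sigma_t\le W_\ell(x)\le C\lambda\sigma_t-\Gamma d^2/7 .$$
This is impossible when $C_0$ is large. □

### A.4 Descent over a block

Return to the schedule (1), with $g(\ell)=g_k$ in stage $k$. Split each stage into consecutive blocks. A block starting at $t<\zeta$ has reference parameter $\bar\theta=\theta_t$, scale $\sigma=\sigma_t$ and length
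$$n=\lceil d^{-1/4}/(\gamma\sigma)\rceil .$$
The last block of a stage may be cut short, and the others are called complete. Since $\gamma d^2\le\sigma\lambda^{-B}$ and $\sigma\le C\sqrt d$,
$$n\ge cd^{3/4},\qquad d^{-1/4}\le\gamma n\sigma\le2d^{-1/4}.$$

**Lemma A.6.** *There are $B$ and $C_1$, depending only on $\kappa$ and $\varepsilon$, such that w.o.p. every block satisfies the following, up to and including time $\zeta$. In stage $k$ write*
$$f_k=\max\{(1+\varepsilon)F_*+C_1\log(N\lambda),\ g_k^2\}.$$

*(i) $F_u\le\bar F+d^{-1/5}$ throughout the block, including its endpoint.*

*(ii) If the block is complete and $\bar F\ge f_k$, then $F_{t+n}\le\bar F-\gamma n\sigma$.*

*Proof.* Define
$$G=\bar W-\bar P/K,\qquad V_u=\log(\pi/q_u)+\bar F=\bar W-\log(q_u/\bar q).$$
The weights at iteration $u$ are proportional to $e^{V_u(y_i)}$ and have entropy at most $\log(N+1)$. Hence
$$\nu_u(V_u)\ge\max_iV_u(y_i)-\log(N+1).\tag{4}$$

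**Step 1: two recursions, and part (i).** Write $D_u=D(\theta_u)$ and $M_u=M(\theta_u)$, both of which vanish at $u=t$. Up to a constant, $M=K\,\mathrm{KL}(\cdot\|\phi)$ with $\phi\propto\bar qe^{\bar P/K}$. The precision of $\phi$ is a convex combination of $\bar\Sigma^{-1}$ and $\bar q(\nabla^2U)$, so its parameter is in $\mathcal Y$.

We show inductively that $D_u\le d^{-1/5}$. While this holds, Lemma A.3 gives $|F_u-\bar F|\le1+\sqrt2\,\bar s\le C\sigma$. It follows that $\sigma_u\le C\sigma$ and $-M_u\le C\sigma$. Applying Lemma A.4(i) to $\bar q$ and to $\phi$ yields
$$D_{u+1}\le D_u+\gamma\big[\nu_u(\bar W-V_u)+C\sigma\big],\qquad M_{u+1}\le M_u+\gamma\big[K\nu_u(G-V_u)+C\sigma\big].\tag{5}$$

By (2) and Lemma A.3(ii), w.o.p. each point drawn in the block satisfies $|\bar W|,|G|\le\lambda\sigma$. At the iteration $u$ in which it is drawn, it also satisfies $|V_u-\bar W|\le1$. Thus (4) gives $\nu_u(V_u)\ge-3\lambda\sigma$.

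The state $x_t$ carried into the block lies in $\mathcal B$, where $|\bar W|,|G|\le Cd$. By Lemma A.5(ii), it contributes at most $C\lambda d^{-1/2}$ to $\gamma\sum_u\nu_u(\bar W)$ and to $\gamma\sum_u\nu_u(G)$.

Summing (5) now gives $D_u,M_u\le C\lambda d^{-1/4}\le d^{-1/5}$. This closes the induction and, by Lemma A.3(i), proves (i).

**Step 2: the variance gap.** From now on assume $\bar F\ge f_k$, and write $s=\bar s$. Lemma A.2 gives
$$\frac{\varepsilon\bar F}{2\kappa}\le\|\bar P\|^2\le s^2\le2K\bar F .$$
Also $\sigma\le2\sqrt{\bar F}$, so $c\sigma\le s\le C\sigma$. By orthogonality,
$$\bar q(G^2)\le s^2-\|\bar P\|^2/K\le(1-4\eta)s^2,\qquad\eta:=\frac{\varepsilon}{16\kappa K^2}.$$
Fix $B=\lceil3/\eta\rceil$ and put
$$T=\frac{N\sigma}{\gamma d^2},\qquad a=\sqrt{2\log T}.$$
We have $N\lambda^B\le T\le2N\lambda^B\sqrt{\bar F}\le d^{A+1}$. Hence $a\to\infty$ with $d$, and $a^2\le\lambda$. Moreover $a/s$ is as small as we wish once $C_1$ and $d$ are large. Below, $o(1)$ denotes a quantity that is arbitrarily small in this sense.

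**Step 3: $G$ is rarely large.** The Hessian of $G$ has norm at most $2H$. Lemma A.1 with $\beta=a/s$ gives
$$\bar q\big(G>(1-\eta)as\big)\le\exp\big(-(1-\eta)a^2+\tfrac12(1-3\eta)a^2\big)=T^{-1-\eta}.$$
By Lemma A.3(ii), the probability under $q_u$ is at most $3T^{-1-\eta}$. By the conditional Chernoff bound, w.o.p. at most $6nNT^{-1-\eta}+\lambda$ such points are drawn in the block.

Each of them has $G\le\lambda\sigma$, and by Lemma A.5(ii) its total weight $\gamma\sum_u\nu_u(\{y\})$ is at most $C\lambda\sigma/d^2$. Their contribution to $\gamma\sum_u\nu_u(G)$ is therefore at most
$$C\lambda^2T^{-\eta}\gamma n\sigma+C\lambda^3/d .$$
Since $T^\eta\ge\lambda^3$ and $\gamma n\sigma\ge d^{-1/4}$, and allowing for $x_t$ as in Step 1,
$$\frac1n\sum_u\nu_u(G)\le(1-\eta)as+C\sigma.\tag{6}$$

**Step 4: a level with a regular tail.** Let $\alpha=(1-\eta/4)a$ and $\beta=\alpha/s$. Choose $h$ to maximise $e^{\beta h}\bar q(\bar W\ge h)$. The maximum $\mathfrak m$ is attained, because this function is upper semicontinuous and vanishes at $\pm\infty$. With $\rho=\bar q(\bar W\ge h)$, maximality gives
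$$\bar q(\bar W\ge h-v)\le e^{\beta v}\rho\qquad(v\ge0).\tag{7}$$

For $0<\vartheta<1$, integrating the bound $\bar q(\bar W\ge v)\le\min(1,\mathfrak me^{-\beta v})$ shows that
$$\bar q\big(e^{(1-\vartheta)\beta\bar W}\big)\le\mathfrak m^{1-\vartheta}/\vartheta .$$
With $\vartheta=1/\alpha$, the lower bound of Lemma A.1 yields $\log\mathfrak m\ge(1-o(1))\alpha^2/2$.

Next take a small fixed $\vartheta$. Chernoff's bound with exponents $(1\pm\vartheta)\beta$ gives
$$\log\mathfrak m\le\mp\vartheta\beta h+(1+o(1))(1\pm\vartheta)^2\alpha^2/2 .$$
Comparing the two estimates gives $|\beta h/\alpha^2-1|\le\vartheta/2+o(1)/\vartheta$. Hence $h=(1+o(1))\alpha s$, and $\log\rho=\log\mathfrak m-\beta h\ge-(1+o(1))\alpha^2/2$. In particular,
$$h\ge(1-\eta/3)as,\qquad\rho\ge T^{-1+\eta/4}.\tag{8}$$

**Step 5: the chain is usually near or above this level.** At iteration $u$ put $Y_i=(h-1-V_u(y_i))_+$ and $Z_u=\min(1,\beta Y_0)$. By (7), (8) and Lemma A.3(ii), for $i\ge1$ and conditionally on the past,
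$$\rho_u:=\mathbb P(Y_i=0)\ge\rho/3,\qquad\mathbb P(Y_i\le v)\le Ce^{\beta v}\rho\quad(v\ge0).$$
Let $\psi(v)=v_+e^{-v}$. As $\beta\le\frac12$, summing over unit intervals gives
$$\mathbb E\psi(Y_i-v)\le C\rho\qquad\text{for }0\le v\le1/\beta .$$

Let $J=\#\{i\ge1:Y_i=0\}$. If $J\ge1$, a point with $Y_i>0$ has $w_i\le e^{-Y_i}/J$. In all cases, a point with $Y_i>Y_0$ has $w_i\le e^{-(Y_i-Y_0)}$. Therefore
$$\sum_iw_i\min(1,\beta Y_i)\le
\begin{cases}
\beta+\dfrac\beta J\displaystyle\sum_{i\ge1}\psi(Y_i),&J\ge1,\\[2ex]
Z_u+\beta\,\mathbb 1\{Y_0<1/\beta\}\displaystyle\sum_{i\ge1}\psi(Y_i-Y_0),&J=0.
\end{cases}$$

The $i$th term of either sum vanishes unless $Y_i>0$. In that case $J$ equals the count $J_{-i}$ over the other proposals, which is independent of $Y_i$. Both $\mathbb 1\{J\ge1\}/J$ and $\mathbb 1\{J=0\}$ are at most $2/(J+1)$. Furthermore,
$$\mathbb E\frac1{J_{-i}+1}=\frac{p_u}{N\rho_u},\qquad p_u:=\mathbb P(J\ge1)=1-(1-\rho_u)^N .$$
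Replacing $V_u$ by $V_{u+1}$ costs at most $C\beta\gamma d^2$, by Lemma A.4(ii). We obtain
$$\mathbb E[Z_{u+1}\mid\text{past}]\le(1-p_u)Z_u+C\beta p_u+C\beta\gamma d^2 .$$

Choose $p=c\min(1,N\rho)$ with $p\le p_u\le Cp$. By (8), $N\rho\ge T^{\eta/4}\gamma d^2/\sigma$. Since $\beta\sigma\le Ca$,
$$\beta\gamma d^2/p\le Ca\,(\lambda^{-B}+T^{-\eta/4})=o(1).$$
Consequently
$$\mathbb E[Z_{u+1}\mid\text{past}]\le(1-p)Z_u+p\delta,\qquad\delta:=\eta/100 .$$
As $Z_u\in[0,1]$, it follows that
$$(1+Z_u)\exp\Big(p\sum_{t\le v<u}(Z_v/2-\delta)\Big)$$
is a supermartingale, with initial value at most $2$. Thus $\sum_uZ_u\le4\delta n$, except with probability $2e^{-p\delta n}$. This holds w.o.p., because $pn\ge cn\gamma d^2/\sigma\ge cd^{3/4}$.

In all but $\eta n/25$ iterations, then, $Z_u<1$ and
$$V_u(x_u)\ge h-1-1/\beta\ge(1-\eta/3)as-C\sigma .$$

**Step 6: conclusion.** By (4),
$$\nu_u(V_u)\ge V_u(x_u)_+-V_u(y_1)_--\log(N+1).$$
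Here $\log(N+1)\le a^2\le\eta as/25$. W.o.p., $V_u(y_1)_-\le1+\min(|\bar W(y_1)|,\lambda\sigma)$. The conditional mean of this bound is at most $C\sigma$, by Lemma A.3(ii). Azuma's inequality and $n\ge cd^{3/4}$ give $\sum_uV_u(y_1)_-\le C\sigma n$ w.o.p. Together with Step 5,
$$\frac1n\sum_u\nu_u(V_u)\ge(1-\eta/2)as-C\sigma.\tag{9}$$
Inserting (6) and (9) into (5),
$$F_{t+n}-\bar F\le M_{t+n}\le\gamma n\big(-\tfrac12K\eta\,as+C\sigma\big)\le-\gamma n\sigma,$$
since $s\ge c\sigma$ and $a\to\infty$. □

### A.5 Proof of Theorem 3.1

Work on the event of Lemma A.6. During stage $k$, $F$ never exceeds the larger of $f_k$ and its value at the start of the stage by more than $2d^{-1/5}$. Once a block of the stage starts below $f_k$, we have $F\le f_k+1$ for the rest of the stage.

We prove by induction that such a block occurs in every stage, and that $\zeta$ is not reached. Since $F_*\le(\kappa-1)d/2$, we have $f_k\le\kappa d$. Stage $0$ starts with $F\le\kappa d$ and, inductively, stage $k\ge1$ starts with $F\le f_{k-1}+1$. So $F\le\kappa d+2<2\kappa d$ during the stage. Because $g_0=\sqrt d$ and $g_{k-1}\le2g_k$, the stage starts with
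$$\sqrt F\le\sqrt{f_k}+Cg_k .$$

A complete block with $\bar F\ge f_k$ lowers $\sqrt F$ by at least $\gamma n\sigma/(2\sqrt{\bar F})\ge\gamma n/2$. The step sizes of the stage sum to at least $\lambda g_k$, and its last block accounts for at most $1$ of this. If every block started at or above $f_k$, then $\sqrt F$ would fall by at least $(\lambda g_k-1)/2$ before the last block. This exceeds $Cg_k$, a contradiction.

For $k\ge\lceil\frac12\log_2d\rceil$ we have $f_k=(1+\varepsilon)F_*+C_1\log(N\lambda)$. The first such stage ends before iteration $\lambda^{B+2}d^2$, and thereafter $F\le f_k+2$. □

### A.6 Proofs of Propositions 3.2 and 3.3

*Proposition 3.2.* Let $U(x)=\frac12x^T\Lambda x$ with $\Lambda=\frac32I+X/(10\sqrt d)$, where $X$ is a standard Gaussian vector in the space of symmetric matrices. With probability $1-o(1)$ we have $I\preceq\Lambda\preceq2I$.

Each evaluation reveals one linear functional of $X$. Given all evaluations and the internal randomness of the algorithm, $X$ is therefore Gaussian, and its covariance is a projection of rank at least $d^2/4$. By Anderson's inequality, any estimate $\hat\Lambda$ satisfies $\|\hat\Lambda-\Lambda\|_F^2\ge d/800$ with probability $1-o(1)$.

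Let $S^2$ be the covariance of the output. Clip the eigenvalues of $S$ to $[2^{-1/2},1]$, obtaining $\hat S$, and put $\hat\Lambda=\hat S^{-2}$. Clipping is a Frobenius projection on a convex set containing $\Lambda^{-1/2}$, and $S\mapsto S^{-2}$ is Lipschitz on that set. Lemma A.2 gives
$$\mathrm{KL}(q\|\pi)\ge\tfrac12\|S-\Lambda^{-1/2}\|_F^2\ge c\|\hat\Lambda-\Lambda\|_F^2 .$$
Averaging over $\Lambda$ proves the claim. □

*Proposition 3.3.* Use Lemma A.5 with $g(\ell)=\sqrt d$. Let $D_u=\mathrm{KL}(q_u\|q_1)$ and $G_u=\log(q_u/q_1)-D_u$. Before $\zeta$, the function $G_u$ is centred under $q_u$, with bounded Hessian and variance at most $Cd$. So w.o.p. $|G_u(y)|\le\lambda\sqrt d$ when $y$ is drawn.

As in Lemma A.4(ii), $G_u(y)$ changes by at most $C\gamma_ud^2$ per iteration. By Lemma A.5(ii), it remains $O(\lambda\sqrt d)$ while $y$ is held. Lemma A.4(i) now gives
$$D_\ell\le C\lambda\sqrt d\sum_{u<\ell}\gamma_u\le\lambda^2\sqrt d .$$
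By the entropy inequality and Lemma A.1 with $\beta=d^{-1/4}$,
$$|q_\ell(W_1)|\le\big(D_\ell+\beta^2s_1^2\big)/\beta\le C\lambda^2d^{3/4}.$$
Hence $|F_\ell-F_1|\le d^{4/5}$ by Lemma A.3(i), and $\zeta$ is not reached. □

### A.7 Proof of Theorem 4.1

(a) Put $\beta=1/(4\kappa)$ and $\mathcal I(\theta)=\int q_\theta^{1-\beta}\pi^\beta$. When $\theta$ leaves every compact set of non-degenerate parameters, $q_\theta$ becomes singular to $\pi$ and $\mathcal I\to0$. So $\mathcal I$ has a maximiser.

There, stationarity says that the probability density proportional to $q_\theta^{1-\beta}\pi^\beta$ has mean $m$ and covariance $\Sigma$. The Brascamp-Lieb variance inequality gives $\Sigma\preceq((1-\beta)\Sigma^{-1}+\beta I)^{-1}$, so $\Sigma\preceq I$. Consequently $(1-\kappa)I\preceq\nabla^2W\preceq(1-\lambda_{\min}(\Sigma))I$. Lemma A.1 gives $s^2\le2\kappa F$, and then
$$\log\mathcal I\le-\beta F+\frac{\beta^2s^2}{2(1-\beta)}\le-\frac{F_*}{6\kappa}.$$

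For any Gaussian $q$, the set $E=\{\pi>q\}$ thus satisfies
$$q(E)+\pi(E^c)=\int\min(\pi,q)\le e^{-F_*/(6\kappa)} .$$
Suppose that $2\le1+N'L'\le\frac12e^{F_*/(6\kappa)}$. With probability at least $\frac12$ no drawn point lies in $E$, so $\hat\mu(\mathbb 1_E)=0$, whereas $\pi(E)\ge\frac34$. The mean squared error is then at least $9/32>1/4$.

(b) We use a weak Poincaré inequality, in the manner of Andrieu et al. (2022). Let $w=\pi/q$, and let $\mathsf P$ be the transition kernel of the chain. It is the marginal kernel of a two-block Gibbs sampler. So it is reversible and positive, and in stationarity $\mathbb E[\nu_1(f)\nu_1(g)]=\langle f,\mathsf Pg\rangle_\pi$ (Liu et al., 1994).

Fix $\omega\ge1$, and put $\tau=\pi(w>\omega)$ and $\varrho=N'/(N'+2\omega)$. If $w(x),w(y)\le\omega$, Jensen's inequality over the other $N'-1$ proposals gives $\mathsf P(x,dy)\ge\varrho\,\pi(dy)$. For centred $g$ with oscillation at most $2$, this bounds the Dirichlet form from below and yields
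$$\|\mathsf Pg\|^2\le\langle g,\mathsf Pg\rangle\le(1-\varrho)\|g\|^2+4\varrho\tau .$$

Let $f_0=f-\pi(f)$. Iterating gives $\langle f_0,\mathsf P^kf_0\rangle\le(1-\varrho)^{\lceil k/2\rceil}+4\tau$. In stationarity $\mathbb E[\nu_1(f_0)\nu_{1+k}(f_0)]=\langle f_0,\mathsf P^{k+1}f_0\rangle$. The stationary mean squared error is therefore at most $8\omega/(N'L')+8\tau$.

Since $dq/d\pi=1/w$, for any $\omega'\ge1$ the error of the chain started from $q$ is at most
$$8\omega'\Big(\frac{\omega}{N'L'}+\tau\Big)+4q(w<1/\omega').$$
Apply Lemma A.1 to $W$, with $\beta=1+1/\kappa$ and $H_+=1-1/\kappa$. Apply it also to $-W$, with $\beta=1/(2H)$. As $s^2\le2KF$, we get
$$\tau\le e^{CF}\omega^{-1/\kappa},\qquad q(w<1/\omega')\le e^{CF}\omega'^{-1/(2H)}.$$
Take $\omega=(N'L')^{1/2}$ and $\omega'=(N'L')^{1/(4\kappa)}$.

(c) Theorem 3.1 and part (a) give $F_\ell\le C\log(n_*N\log d)$. Now apply (b). □

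### A.8 Proof of Corollary 4.2

The first claim follows from Theorem 3.1 and Lemma A.2.

For the second, choose a non-zero even $\chi\in C_c^\infty(\mathbb R)$, supported in $\{1<|z|<2\}$ and orthogonal to $1$ and $z^2$ under $\mathcal N(0,1)$. Let $\pi_1\propto e^{-u}$ with $u(x)=x^2+t\chi(\sqrt2x)$. For small $t>0$ we have $1\le u''\le3$.

Under $\mathcal N(0,\frac12)$, the function $u'$ has mean $0$ and $u''$ has mean $2$. The gradient in Lemma A.2 therefore vanishes at $\mathcal N(0,I/2)$, so $\Sigma_\circ=I/2$. On the other hand,
$$2\operatorname{Var}(\pi_1)-1=\tfrac12t^2\,\mathbb E\big[(z^2-1)\chi(z)^2\big]+O(t^3)>0$$
for small $t$. Fix such a $t$. Then $\|\Sigma_\circ^{1/2}-\operatorname{Cov}(\pi)^{1/2}\|_F^2$ is a positive multiple of $d$, while $F_*\le d$. The first claim and the triangle inequality give the result for small $\varepsilon$. □
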